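# Strict pseudocontractivity of Nash–Cournot best replies and a five-firm threshold for the inertial Krasnoselski–Mann method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the best-reply mapping of a Nash–Cournot market is a strict pseudocontraction. We consider $n$ firms with outputs in a real Hilbert space of dimension at least two. The negative of each firm's reply to the total output of its rivals is firmly nonexpansive, and firm $i$ has its own relaxation parameter $\alpha_i\in(0,1]$. We give an explicit necessary and sufficient condition for one inner product to make the relaxed reply mapping nonexpansive in all such markets. When $\sum_i\alpha_i\le1$, the same condition characterizes weak convergence of the Krasnoselski–Mann method with summable inertial terms in all such markets that have an equilibrium. In this range it always holds for $n\le5$, and it can fail for every $n\ge6$, however small the steps. For the continuous adjustment process the exact condition is $(\sum_i\alpha_i)^2\ge(n-4)\sum_i\alpha_i^2$. Thus the five-firm bound of al-Nowaihi and Levine, which is unnecessary for one good, is the true threshold for several goods when cross effects need not be symmetric. For the classical one-good affine model, the best reply is always a Euclidean strict pseudocontraction exactly when $n\le13$. In an explicit weighted norm it is one for every $n\ge3$, with the optimal constant $(n-3)/(n+1)$.

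**Keywords:** Strictly pseudocontractive mapping; Krasnoselski–Mann method; Nash–Cournot equilibrium model; Best reply; Generalized mixed equilibrium problem

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $n\ge2$. We consider $n$ firms with outputs $x=(x_1,\dots,x_n)\in H^n$, so that $\dim H$ is the number of goods, and we write $\sigma(x)=\sum_ix_i$. Firm $i$ answers the total output $y$ of its rivals with $R_i(y)$. For $s\in(0,1]$, we call the mappings $R_1,\dots,R_n:H\to H$ an *$s$-market* if

$$\langle R_iy-R_iy',\,y'-y\rangle\ge\frac1s\|R_iy-R_iy'\|^2\quad\text{for all } y,y'\in H\text{ and all }i. \tag{1}$$

A *market* is a $1$-market, that is, every $-R_i$ is firmly nonexpansive. For one good, (1) says that the reaction curves have slopes in $[-s,0]$. Section 4 derives (1) from a generalized mixed equilibrium model. The equilibria are the fixed points of the best-reply mapping

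$$R(x)=\bigl(R_i(\sigma(x)-x_i)\bigr)_{i=1}^n .$$

Given positive numbers $\alpha=(\alpha_1,\dots,\alpha_n)$, put $\Lambda x=(\alpha_ix_i)_i$ and

$$T_\alpha=I-\Lambda(I-R).$$

Under $T_\alpha$, firm $i$ moves the fraction $\alpha_i$ of the way to its reply. The continuous counterpart is the adjustment process

$$\dot x_i=\alpha_i\bigl(R_i(\sigma(x)-x_i)-x_i\bigr),\qquad i=1,\dots,n. \tag{2}$$

Recall from [3] that $T$ is *$k$-strictly pseudocontractive*, where $0\le k<1$, if

$$\|Tx-Tx'\|^2\le\|x-x'\|^2+k\|(I-T)x-(I-T)x'\|^2\quad\text{for all }x,x'.$$

It is *pseudocontractive* if this inequality holds with $k=1$.

In 2021, Chuasuk and Kaewcharoen [4] studied an inertial Krasnoselski–Mann method for finitely many strict pseudocontractions, each with its own relaxation parameter, and applied it to a Nash–Cournot model. The mappings in that application are chosen independently of the market. This suggests the question of the present paper: *is the market's own reply mapping, with a separate relaxation for each firm, a strict pseudocontraction, and does the inertial method converge for it?*

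The stability of such adjustments has a long history. Theocharis [17] and Fisher [9] treated one good with affine demand. In 1962, Hahn [12] asserted that (2) is globally stable for one good and arbitrary speeds, under assumptions that place the slopes in $(-1,0]$. In 1985, al-Nowaihi and Levine [1] found an error in the argument and recovered the conclusion for at most five firms. For one good, later methods need no bound on $n$. They include contraction arguments [18], potential functions [8], and the recent results of [6], some of which allow arbitrary positive speeds.

For several goods, stability conditions are given in [16], and contraction results under bounds on the interaction between players are given in [10]. Grammatico et al. [11] obtained strict pseudocontractions in weighted norms for quadratic mean field games. There the agents respond to a broadcast signal and a common relaxation is used. Cortild and Peypouquet [7] applied inertial iterations to the projected gradient mapping of a Cournot model. To our knowledge, no exact criterion was known for nonlinear replies, several goods and unequal speeds.

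Our criteria use the quantities

$$a_j=\sum_{i=1}^n\frac{\alpha_i^j}{2-\alpha_i}\ \ (j=0,1,2),\qquad \Delta(\alpha)=a_0-\frac{a_1^2}{a_2},\qquad D(\alpha)=n-\frac{(\sum_i\alpha_i)^2}{\sum_i\alpha_i^2}. \tag{3}$$

The numbers $a_j$ and $\Delta$ are used only for $\alpha\in(0,1]^n$. For $\dim H\ge2$ we prove the following.

* We determine all $\alpha\in(0,1]^n$ for which one inner product makes $T_\alpha$ nonexpansive in every market (Theorem 3.1). A common inner product and a common constant of strict pseudocontractivity exist exactly when $D(\alpha)<4$ (Corollary 3.2).
* If $a_1<1$, the inertial method converges weakly in every market with an equilibrium exactly when $\Delta(\alpha)\le2$ (Theorem 3.3). This is automatic for five firms but not for six (Corollary 3.4).
* The process (2) converges weakly in every market with an equilibrium exactly when $D(\alpha)\le4$ (Theorem 3.5).

Section 4 treats $s$-markets and the classical model, and Section 5 gives an explicit unstable market with six firms.

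Two ideas are borrowed. A metric built from the interaction matrix goes back to He [13] for linear variational inequalities. Summing sector inequalities, and testing the result on rotations, is the method of absolute stability theory [15].

## 2 Preliminaries

Unless stated otherwise, $H^n$ carries the product norm. The first two lemmas are standard. The second combines Opial's lemma with the weak–strong closedness of the graph of a maximal monotone operator.

**Lemma 2.1** ([3]) *For $0\le k<1$, the following are equivalent: $T$ is $k$-strictly pseudocontractive; $I-T$ is $\frac{1-k}2$-inverse strongly monotone; $kI+(1-k)T$ is nonexpansive.*

**Lemma 2.2** (see [2]) *Let $A$ be a continuous monotone mapping on a Hilbert space, with at least one zero. Let $y_t$ be indexed by $t\in\mathbb N$ or $t\ge0$. If $Ay_t\to0$ and $\lim_t\|y_t-y^*\|$ exists for every zero $y^*$, then $y_t$ converges weakly to a zero of $A$.*

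Minimizing a quadratic in $c$ gives

$$\Delta(\alpha)=\min_{c\in\mathbb R}\sum_i\frac{(1-c\alpha_i)^2}{2-\alpha_i},\qquad D(\alpha)=\min_{c\in\mathbb R}\sum_i(1-c\alpha_i)^2. \tag{4}$$

In particular $\Delta(\alpha)\ge D(\alpha)/2$, with strict inequality if $D(\alpha)>0$. For $c\in\mathbb R$, define

$$\langle x,x'\rangle_c=\sum_i\frac{\langle x_i,x_i'\rangle}{\alpha_i}+c\langle\sigma(x),\sigma(x')\rangle,\qquad\|x\|_c^2=\langle x,x\rangle_c .$$

For $c\ge0$ this is an inner product equivalent to the usual one.

**Lemma 2.3** *Consider a market and $x,x'\in H^n$. Put*

$$d=x-x',\qquad m=(I-R)x-(I-R)x',\qquad X=\sigma(d),$$

$$u=\sum_i(1-c\alpha_i)m_i,\qquad v=\sum_i\alpha_im_i,\qquad g_i=\langle m_i-d_i,X-m_i\rangle .$$

*Then $g_i\ge0$ for all $i$, and*

$$\langle d,\Lambda m\rangle_c=\sum_ig_i+\Bigl\|X-\frac u2\Bigr\|^2+\sum_i\|m_i\|^2-\frac14\|u\|^2, \tag{5}$$

$$\|d\|_c^2-\|T_\alpha x-T_\alpha x'\|_c^2=2\sum_ig_i+2\Bigl\|X-\frac u2\Bigr\|^2+q_c(m), \tag{6}$$

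*where*

$$q_c(m)=\sum_i(2-\alpha_i)\|m_i\|^2-\frac12\|u\|^2-c\|v\|^2 .$$

*Proof* The argument of $R_i$ changes by $X-d_i$, and the value of $-R_i$ changes by $m_i-d_i$. Hence $g_i\ge0$ is (1) with $s=1$. Summation gives

$$\sum_ig_i=\sum_i\langle d_i,m_i\rangle+\langle X,\sigma(m)\rangle-\sum_i\|m_i\|^2-\|X\|^2 .$$

Since $\langle d,\Lambda m\rangle_c=\sum_i\langle d_i,m_i\rangle+c\langle X,v\rangle$ and $u=\sigma(m)-cv$, we obtain (5). Finally, $T_\alpha x-T_\alpha x'=d-\Lambda m$ and $\|\Lambda m\|_c^2=\sum_i\alpha_i\|m_i\|^2+c\|v\|^2$, which gives (6). □

When $\dim H\ge2$, we fix a plane in $H$, identify it isometrically with $\mathbb C$, and let $\Pi$ be the orthogonal projection onto it. If $S_1,\dots,S_n\in\mathbb C$ satisfy $\operatorname{Re}S_i\ge|S_i|^2/s$, then $R_i=-S_i\Pi$ defines an $s$-market. We call it a *planar $s$-market*. On $\mathbb C^n$, the mapping $I-R$ acts as the matrix $M_S$ given by

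$$(M_Sx)_i=x_i+S_i(\sigma(x)-x_i).$$

**Lemma 2.4** *Let $\dim H\ge2$, $s\in(0,1]$ and $\zeta\in\mathbb C$. Put $\eta_i=1+\zeta/\alpha_i$ and $\kappa_i=|\eta_i|^2/s-\operatorname{Re}\eta_i$. Suppose that all $\kappa_i>0$ and that $\omega_i=\overline{\eta_i}/(2\kappa_i)$ satisfy*

$$\Bigl|1+\sum_i\omega_i\Bigr|<\sum_i|\omega_i|. \tag{7}$$

*Then every $\zeta'$ sufficiently close to $\zeta$ is an eigenvalue of $-\Lambda M_S$ for some planar $s$-market whose only equilibrium is $0$.*

*Proof* Each $\omega_i$ is nonzero because $\kappa_i>0$. Set

$$x_i=-\omega_i+\frac{|\omega_i|}{\sum_j|\omega_j|}\Bigl(1+\sum_j\omega_j\Bigr).$$

Then $\sigma(x)=1$ and $|x_i+\omega_i|<|\omega_i|$. The latter inequality reads $\kappa_i|x_i|^2+\operatorname{Re}(\eta_ix_i)<0$, that is,

$$\operatorname{Re}\bigl(\eta_ix_i\,\overline{(x_i-1)}\bigr)>|\eta_ix_i|^2/s .$$

It forces $x_i\ne1$, and it persists when $\eta_i$ is replaced by $\eta_i'=1+\zeta'/\alpha_i$ with $\zeta'$ near $\zeta$. Thus $S_i=\eta_i'x_i/(x_i-1)$ satisfies $\operatorname{Re}S_i>|S_i|^2/s$. Moreover $(M_Sx)_i=(1-\eta_i')x_i$, so $-\Lambda M_Sx=\zeta'x$.

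Any equilibrium $d$ lies in $\mathbb C^n$ and satisfies $M_Sd=0$. Put $X=\sigma(d)$ and $y_i=X-d_i$. Then $d_i=-S_iy_i$ and $X=(1-S_i)y_i$, so

$$-|X|^2=-\sum_i\langle d_i,X\rangle=\sum_i(\operatorname{Re}S_i-|S_i|^2)|y_i|^2 .$$

Hence all $y_i$ vanish, and $d=0$. □

## 3 Convergence analysis

We study the following iteration. It has the inertial safeguard of [4], without the hierarchical and split steps.

**Algorithm 1** (Inertial Krasnoselski–Mann best replies)

**Initialization.** Choose $\alpha\in(0,1]^n$, points $x^0,x^1\in H^n$, and numbers $\epsilon_t\ge0$ with $\sum_{t\ge1}\epsilon_t<\infty$.

**Step 1.** Choose $\theta_t\in[0,1)$ with $\theta_t\|x^t-x^{t-1}\|\le\epsilon_t$, and put $w^t=x^t+\theta_t(x^t-x^{t-1})$.

**Step 2.** Put $x^{t+1}=T_\alpha w^t$, increase $t$ by one, and repeat Step 1.

We begin with the metric question.

**Theorem 3.1** *Let $\alpha\in(0,1]^n$ and $b=\min\{a_1,2-a_1\}$. If*

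$$b\ge0\quad\text{and}\quad(a_0-2)a_2\le b^2, \tag{8}$$

*then $T_\alpha$ is nonexpansive in $\|\cdot\|_c$, with $c=b/a_2$, for every market. Conversely, if $\dim H\ge2$ and some inner product on $H^n$ makes $T_\alpha$ nonexpansive for every market, then (8) holds.*

*Proof* Write $E=(a_0-2)a_2$.

*Step 1: the sign of $q_c$.* Let $c\ge0$ and $\xi=ca_2$. Let $B$ be the $2\times n$ matrix with rows

$$\Bigl(\frac{1-c\alpha_i}{\sqrt{2(2-\alpha_i)}}\Bigr)_i,\qquad\Bigl(\frac{\sqrt c\,\alpha_i}{\sqrt{2-\alpha_i}}\Bigr)_i .$$

With $\tilde m_i=\sqrt{2-\alpha_i}\,m_i$ we have $q_c(m)=\|\tilde m\|^2-\|B\tilde m\|^2$. So $q_c\ge0$, on $\mathbb R^n$ or equivalently on $H^n$, exactly when $I-BB^{\mathsf T}$ is positive semidefinite. Multiplying the first row and column of this matrix by $\sqrt{2a_2}$ gives

$$G=\begin{pmatrix}a_1^2-E-(\xi-a_1)^2&\sqrt\xi\,(\xi-a_1)\\ \sqrt\xi\,(\xi-a_1)&1-\xi\end{pmatrix}.$$

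Since $a_1(2-a_1)=b(2-b)$,

$$\det G=\xi\bigl(a_1(2-a_1)-\xi\bigr)-(1-\xi)E=(1-\xi)(b^2-E)-(\xi-b)^2. \tag{9}$$

*Step 2: sufficiency.* Assume (8) and take $\xi=b\in[0,1]$. If $b<1$, then $G_{22}>0$ and $\det G\ge0$. If $b=1$, then $a_1=1$ and $G=\operatorname{diag}(1-E,0)$. In both cases $G$ is positive semidefinite, and (6) shows that $T_\alpha$ is nonexpansive.

*Step 3: the form of an admissible inner product.* Suppose that some inner product works for all markets, and restrict it to $\mathbb C^n$. Average its quadratic form over the rotations $x\mapsto e^{\mathrm i\vartheta}x$ and over complex conjugation. Rotations commute with $I-\Lambda M_S$, and conjugation replaces $S$ by $\overline S$. We therefore obtain a real symmetric positive definite matrix $P$ such that $I-\Lambda M_S$ is nonexpansive for the form $x^*Px$ in every planar market.

For $i\ne j$, take $S_i=S_j=1$ and all other $S_l=0$. Then $M_S(e_i-e_j)=0$, where $e_i$ are the standard basis vectors, and $M_S\mathbb R^n=\{m:m_i=m_j\}$. A fixed vector $e$ of a linear nonexpansive mapping $T$ is orthogonal to the range of $I-T$. This follows by expanding $\|T(e+\tau x)\|^2\le\|e+\tau x\|^2$ at $\tau=0$. Hence

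$$\Lambda P(e_i-e_j)=\lambda_{ij}(e_i-e_j)\quad\text{for some }\lambda_{ij}>0 .$$

The relation $e_i-e_l=(e_i-e_j)+(e_j-e_l)$ shows that all $\lambda_{ij}$ coincide. Rescale $P$ so that they equal $1$. The symmetric matrix $P-\Lambda^{-1}$ then vanishes on $\{\sigma=0\}$, so it is a multiple of the matrix of ones. Thus $x^*Px=\|x\|_c^2$ for some real $c$.

*Step 4: $q_c\ge0$ on $\mathbb R^n$.* Suppose not. Then there is $(m,X)\in\mathbb C^n\times\mathbb C$ with

$$2|X-u/2|^2+q_c(m)<0 .$$

After a small perturbation, all $X-m_i$ are nonzero, and $X-m_1$, $X-m_2$ are linearly independent over $\mathbb R$. The two real lines orthogonal to these vectors span $\mathbb C$. So we can choose $z_i\perp X-m_i$ with $\sum_iz_i=\sigma(m)-X$.

Put $d_i=m_i-z_i$ and $y_i=X-d_i=(X-m_i)+z_i$. Then $\sigma(d)=X$, $y_i\ne0$ and $\langle z_i,y_i\rangle=|z_i|^2$. Hence $S_i=z_i/y_i$ satisfies $\operatorname{Re}S_i=|S_i|^2$ and defines a planar market with $M_Sd=m$. All $g_i$ vanish, so (6) gives $\|T_\alpha d\|_c>\|d\|_c$. This is a contradiction.

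*Step 5: necessity.* When all $S_i=1$, the vector $\alpha$ is an eigenvector of $T_\alpha$ with eigenvalue $1-\sum_i\alpha_i$. Therefore $a_1\le\sum_i\alpha_i\le2$, and $b\ge0$. If $a_0\le2$, then (8) holds.

Let $a_0>2$. For $m_i=1/(2-\alpha_i)$ we have

$$q_c(m)=a_0\Bigl(1-\frac{a_0}2\Bigr)+ca_1(a_0-a_1)-\frac{c^2a_1^2}2 .$$

Since $a_0\ge a_1$, this is negative for $c\le0$. So $c>0$, and $G$ is positive semidefinite by Step 1. In particular $\xi\le1$. If $\xi<1$, then (9) gives $E\le b^2$. If $\xi=1$, the off-diagonal entry of $G$ must vanish. Then $a_1=b=1$, and $G_{11}\ge0$ gives $E\le1$. □

Condition (8) always implies $\Delta(\alpha)\le2$, and the two are equivalent when $a_1\le1$.

**Corollary 3.2** *Let $\dim H\ge2$, $\alpha\in(0,1]^n$ and $0\le k<1$. Some inner product makes $T_\alpha$ $k$-strictly pseudocontractive for every market if and only if $(1-k)\alpha$ satisfies (8). Such a $k$ exists if and only if $D(\alpha)<4$.*

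*Proof* Since $kI+(1-k)T_\alpha=T_{(1-k)\alpha}$, the first claim follows from Lemma 2.1 and Theorem 3.1. As $\lambda\downarrow0$, we have $a_1(\lambda\alpha)\to0$ and $\Delta(\lambda\alpha)\to D(\alpha)/2$. Hence $\lambda\alpha$ satisfies (8) for small $\lambda$ if $D(\alpha)<4$. If $D(\alpha)\ge4$, then (4) gives $\Delta(\lambda\alpha)>D(\alpha)/2\ge2$ for all $\lambda\in(0,1]$. □

The next theorem shows that, for $a_1<1$, the metric condition is also the exact condition for convergence.

**Theorem 3.3** *Let $\alpha\in(0,1]^n$.*

(i) *If $a_1<1$ and $\Delta(\alpha)\le2$, then in every market with an equilibrium, Algorithm 1 converges weakly to an equilibrium.*

(ii) *If $\Delta(\alpha)>2$ and $\dim H\ge2$, there are a planar market whose only equilibrium is $0$ and a nonzero bounded real-linear mapping $\psi:H^n\to\mathbb C$ with the following property. Whenever $|\psi(x^1)|>\|\psi\|\sum_t\epsilon_t$, the norms $\|x^t\|$ grow geometrically.*

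*Proof* (i) Take $c=a_1/a_2$ and an equilibrium $x^*$. By Theorem 3.1, there is a constant $C$ with

$$\|w^{t+1}-x^*\|_c\le\|x^{t+1}-x^*\|_c+C\epsilon_{t+1}\le\|w^t-x^*\|_c+C\epsilon_{t+1}.$$

So $\|w^t-x^*\|_c$ and $\|x^t-x^*\|_c$ have a common finite limit.

Put $\ell_i=1-c\alpha_i$ and $\Delta=\Delta(\alpha)$. Then

$$\sum_i\frac{\ell_i\alpha_i}{2-\alpha_i}=0,\qquad\sum_i\frac{\ell_i^2}{2-\alpha_i}=\Delta .$$

For $m\in H^n$, with $u,v$ as in Lemma 2.3, define $r\in H^n$ by

$$m_i=\frac1{2-\alpha_i}\Bigl(\frac{\ell_i}\Delta u+\frac{\alpha_i}{a_2}v\Bigr)+r_i. \tag{10}$$

If $\Delta=0$, then $u=0$, and the terms containing $u$ are omitted here and in (11). We have $\sum_i\ell_ir_i=\sum_i\alpha_ir_i=0$, so Pythagoras' theorem gives

$$q_c(m)=\Bigl(\frac1\Delta-\frac12\Bigr)\|u\|^2+\frac{1-a_1}{a_2}\|v\|^2+\sum_i(2-\alpha_i)\|r_i\|^2. \tag{11}$$

Apply (6) to the pair $w^t,x^*$, so that $m^t=(I-R)w^t$ and $X^t=\sigma(w^t-x^*)$. The left side tends to zero, and by (11) every term on the right is nonnegative. Therefore

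$$v^t\to0,\qquad r^t\to0,\qquad u^t-2X^t\to0 .$$

When $\Delta=2$, this does not yet give $m^t\to0$. We use in addition

$$w^{t+1}-w^t=-\Lambda m^t+o(1). \tag{12}$$

Applying $\sigma$ yields $X^{t+1}-X^t=-v^t+o(1)\to0$. Hence $u^{t+1}-u^t\to0$, and (10) gives $m^{t+1}-m^t\to0$. For each fixed integer $N\ge1$, summing (12) now yields

$$w^{t+N}-w^t=-N\Lambda m^t+o(1).$$

The sequence $\{w^t\}$ is bounded and $N$ is arbitrary, so $m^t\to0$. Lemma 2.2, applied to $I-T_\alpha$ in the inner product $\langle\cdot,\cdot\rangle_c$, shows that $w^t$ converges weakly to an equilibrium. The same holds for $x^t$.

(ii) We use Lemma 2.4 with $s=1$, $|1+\zeta|=1$ and $\rho=|\zeta|^2>0$ small. Then $\operatorname{Re}\zeta=-\rho/2$, and

$$\kappa_i=\frac{\rho(2-\alpha_i)}{2\alpha_i^2},\qquad\rho\,\omega_i=\frac{\alpha_i(\alpha_i+\overline\zeta)}{2-\alpha_i},\qquad|\alpha_i+\overline\zeta|^2=\alpha_i^2+\rho(1-\alpha_i).$$

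It follows that

$$\rho^2\Bigl|1+\sum_i\omega_i\Bigr|^2=|\rho+a_2+a_1\overline\zeta|^2=a_2^2+\rho\,(2a_2-a_1a_2+a_1^2)+O(\rho^2),$$

$$\rho^2\Bigl(\sum_i|\omega_i|\Bigr)^2=a_2^2+\rho\,a_2(a_0-a_1)+O(\rho^2).$$

The second expression exceeds the first by $\rho a_2(\Delta(\alpha)-2)+O(\rho^2)$. So (7) holds for small $\rho$. Choosing $\zeta'$ with $|1+\zeta'|>1$, we obtain a planar market in which $I-\Lambda M_S$ has an eigenvalue $z$ with $|z|>1$.

Let $\psi$ be a corresponding left eigenvector, composed with $\Pi$ in each coordinate. Then $\psi(x^{t+1})=z\psi(w^t)$ and $|\psi(w^t)-\psi(x^t)|\le\|\psi\|\epsilon_t$. By induction,

$$|\psi(x^{t+1})|\ge|z|^t\Bigl(|\psi(x^1)|-\|\psi\|\sum_{j=1}^t\epsilon_j\Bigr).$$

This proves (ii). □

**Corollary 3.4** *If $n\le5$ and $\sum_i\alpha_i\le1$, then Algorithm 1 converges weakly to an equilibrium in every market that has one. If $n\ge6$ and $\dim H\ge2$, then the conclusion of Theorem 3.3(ii) holds for $\alpha=\lambda(12,1,\dots,1)$ and every $\lambda\in(0,1/12]$.*

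*Proof* Put $\gamma_i=\alpha_i/(2-\alpha_i)$. Then $a_1=\sum_i\gamma_i$, $a_0=(n+a_1)/2$, and

$$a_2=2\sum_i\frac{\gamma_i^2}{1+\gamma_i}\le\frac{2a_1^2}{1+a_1}.$$

Hence $\Delta(\alpha)\le(n-1)/2$. If $\sum_i\alpha_i\le1$, then every $\alpha_i<1$, so $a_1<1$. This proves the first claim.

For the second, $D(\alpha)=n-(n+11)^2/(n+143)$. This exceeds $4$ exactly when $117n>693$, that is, when $n\ge6$. Thus $\Delta(\alpha)\ge D(\alpha)/2>2$. □

We now turn to the process (2). Its solutions exist for all time because $R$ is Lipschitz continuous.

**Theorem 3.5** *Let $\alpha\in(0,\infty)^n$.*

(i) *If $D(\alpha)\le4$, then in every market with an equilibrium, every solution of (2) converges weakly to an equilibrium. This covers all speeds when $n\le5$, and equal speeds for every $n$.*

(ii) *If $D(\alpha)>4$ and $\dim H\ge2$, there is a planar market whose only equilibrium is $0$ and in which, from every starting point outside a proper closed subspace, the solution of (2) is unbounded. From the same points, every sequence*

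$$x^{t+1}=x^t-\lambda_t\Lambda(I-R)x^t,\qquad\lambda_t\ge0,\quad\sum_t\lambda_t=\infty,$$

*is unbounded as well.*

*Proof* Write $p_j=\sum_i\alpha_i^j$ and $D=D(\alpha)$.

(i) Take $c=p_1/p_2$ and $\ell_i=1-c\alpha_i$, so that $\sum_i\ell_i\alpha_i=0$ and $\sum_i\ell_i^2=D$. Write $m_i=\ell_iu/D+r_i$, omitting the first term if $D=0$. This decomposition is orthogonal. Since $D\le4$, identity (5) gives

$$\langle d,\Lambda m\rangle_c\ge\|X-u/2\|^2+\sum_i\|r_i\|^2. \tag{13}$$

Thus $\Lambda(I-R)$ is monotone for $\langle\cdot,\cdot\rangle_c$.

Apply (13) to a solution $x(t)$ and an equilibrium $x^*$. Then $\|x(t)-x^*\|_c$ is nonincreasing, and the right side of (13) is integrable on $[0,\infty)$. It is also uniformly continuous, because $x$ and $\dot x$ are bounded. Hence $r(t)\to0$ and $u(t)-2X(t)\to0$.

Now $\dot X=-\sum_i\alpha_im_i=-\sum_i\alpha_ir_i\to0$. Therefore $m(t+\tau)-m(t)\to0$, uniformly for $\tau$ in bounded intervals. For each fixed $N>0$ this gives

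$$x(t+N)-x(t)=-N\Lambda m(t)+o(1).$$

Boundedness forces $m(t)\to0$, and Lemma 2.2 applies. The last assertion follows because $D<n-1$ always, and $D=0$ for equal speeds.

(ii) In Lemma 2.4 take $s=1$ and $\zeta=\mathrm i\tau$ with $\tau>0$. Then $\kappa_i=\tau^2/\alpha_i^2$ and $2\tau^2\omega_i=\alpha_i(\alpha_i-\mathrm i\tau)$. Hence

$$4\tau^4\Bigl|1+\sum_i\omega_i\Bigr|^2=p_2^2+\tau^2(4p_2+p_1^2)+O(\tau^4),$$

$$4\tau^4\Bigl(\sum_i|\omega_i|\Bigr)^2=p_2^2+\tau^2np_2+O(\tau^4).$$

Since $D>4$, inequality (7) holds for small $\tau$. We obtain a planar market in which $-\Lambda M_S$ has an eigenvalue $\zeta'$ with $\operatorname{Re}\zeta'>0$. For a left eigenvector $\psi$ as before,

$$\psi(x(t))=e^{\zeta't}\psi(x(0)),\qquad|\psi(x^{t+1})|\ge(1+\lambda_t\operatorname{Re}\zeta')\,|\psi(x^t)| .$$

Both claims follow for starting points outside $\ker\psi$. □

*Remark 1* Two goods are needed for divergence. Let $H=\mathbb R$ and $\sum_i\alpha_i\le1$. In Lemma 2.3 we then have $m_i=d_i+s_i(X-d_i)$ with $s_i\in[0,1]$. With $d_0=-X$, the mapping $T_\alpha$ sends the difference $d$ to

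$$d_i^+=\bigl(1-\alpha_i(1-s_i)\bigr)d_i+\alpha_is_id_0,\qquad d_0^+=\Bigl(1-\sum_i\alpha_is_i\Bigr)d_0+\sum_i\alpha_i(1-s_i)d_i .$$

The matrix of this transformation is column stochastic. So $T_\alpha$ is nonexpansive in the norm $|\sigma(x)|+\sum_i|x_i|$ for every $n$. If $\sum_i\alpha_i<1$, it is averaged in this norm, and its iterates converge by Ishikawa's theorem [14] whenever an equilibrium exists. This is a version of the known one-good arguments; compare [18].

## 4 Nash–Cournot oligopolistic market equilibrium problem

We first derive (1) from a generalized mixed equilibrium model. Let firm $i$ have a nonempty closed convex strategy set $C_i\subset H$. Let its price and cost be

$$p_i(\sigma)=\pi_i-\beta_i\sigma,\qquad h_i=\phi_i-\frac{\beta_i}2\Bigl(2-\frac1s\Bigr)\|\cdot\|^2,$$

where $\pi_i\in H$, $\beta_i>0$, and $\phi_i:C_i\to\mathbb R$ is convex and lower semicontinuous. The value $s=1/2$ describes convex costs. The value $s=1$ allows marginal cost to fall as fast as price.

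Let $F_i$ be a monotone bifunction on $C_i$ that vanishes on the diagonal, is upper hemicontinuous in its first argument, and is convex and lower semicontinuous in its second. Define $R_i(y)$ as the point $z\in C_i$ with

$$F_i(z,z')+\phi_i(z')-\phi_i(z)+\Bigl\langle\frac{\beta_i}sz+\beta_iy-\pi_i,\;z'-z\Bigr\rangle\ge0\quad\text{for all }z'\in C_i. \tag{14}$$

For $F_i=0$, this is the profit-maximizing output. In general, $R_i(y)$ is the value at $s(\pi_i/\beta_i-y)$ of the resolvent, with parameter $s/\beta_i$, of the bifunction $F_i(z,z')+\phi_i(z')-\phi_i(z)$. This resolvent is everywhere defined, single-valued and firmly nonexpansive [5]. Hence (1) holds.

On $H=\mathbb C$, the reply $-S_iy$ with $S_i\ne0$ arises from (14) by taking $C_i=\mathbb C$, $\phi_i=0$, $\pi_i=0$ and

$$F_i(z,z')=\beta_i\langle(S_i^{-1}-s^{-1})z,\,z'-z\rangle .$$

It also arises from pure profit maximization. With price $\pi_i-S_i\sigma$ and cost $(\frac12-\operatorname{Re}S_i)|z|^2$, the profit is $\langle\pi_i-S_iy,z\rangle-\frac12|z|^2$, and its maximizer is $\pi_i-S_iy$. The constants $\pi_i$ place the equilibrium wherever we wish, and the cost is convex when $s\le1/2$. A nonreal $S_i$ corresponds to nonsymmetric cross-price effects.

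With a common relaxation parameter, there is no restriction on the number of firms. If $s(n-1)<1$, then $R$ is a contraction in the product norm. The remaining case is as follows.

**Theorem 4.1** *Let $s(n-1)\ge1$ and $L=1+s(n-1)$. In the norm*

$$\|x\|_*^2=(2-s)\sum_i\|x_i\|^2+\Bigl(s-\frac2n\Bigr)\|\sigma(x)\|^2,$$

*the best reply of every $s$-market is $(1-2/L)$-strictly pseudocontractive. No smaller constant serves all $s$-markets in any inner product. If an equilibrium exists, Algorithm 1 with a common parameter $\alpha<2/L$ converges weakly to one. The bound $2/L$ is sharp.*

*Proof* Write $x=\bar x+x^\circ$, where all coordinates of $\bar x$ equal $\sigma(x)/n$. Then

$$\|x\|_*^2=(L-1)\|\bar x\|^2+(2-s)\|x^\circ\|^2,$$

so $\|\cdot\|_*$ is an equivalent Hilbert norm. With $d,m$ as in Lemma 2.3, the arguments of the replies change by $(n-1)\bar d-d^\circ$. Summing (1) therefore gives

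$$\Gamma:=\langle\bar m-\bar d,\,L\bar d-\bar m\rangle+\langle m^\circ-d^\circ,\,(1-s)d^\circ-m^\circ\rangle\ge0 .$$

Direct expansion shows that

$$\langle m,d\rangle_*-\frac1L\|m\|_*^2=\Gamma+\frac1L\|L\bar d-\bar m\|^2+\frac{sn-1}L\|m^\circ\|^2+(1-s)\|d^\circ\|^2\ge0 .$$

Lemma 2.1 gives the first claim.

For a common $\alpha<2/L$, it follows that

$$\|T_\alpha w^t-x^*\|_*^2\le\|w^t-x^*\|_*^2-\alpha(2/L-\alpha)\|(I-R)w^t\|_*^2 .$$

As in Theorem 3.3, the distances to each equilibrium converge. So $(I-R)w^t\to0$, and Lemma 2.2 applies.

Finally, if every $R_i=-sI$, then $(I-R)\bar x=L\bar x$. This proves both statements of sharpness. □

In the classical model of [4, Sect. 4], the price is $\pi-\beta\sigma$, the marginal costs $\mu_i$ are constant, and the strategy sets are closed intervals $U_i$. Hence

$$R_i(y)=P_{U_i}\Bigl(\frac{\pi-\mu_i}{2\beta}-\frac y2\Bigr). \tag{15}$$

Theorem 4.1 applies with $s=1/2$ for $n\ge3$. It gives $k=(n-3)/(n+1)$ in the norm with square $3n\sum_ix_i^2+(n-4)\sigma(x)^2$. This constant is optimal, because near an interior equilibrium $I-R$ is affine with eigenvalue $(n+1)/2$. The step bound $4/(n+1)$ agrees with the classical local one [9]. The change of norm cannot be avoided.

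**Proposition 4.2** *If $n\le13$, the best reply of every market (15) is a strict pseudocontraction in the Euclidean norm. For every $n\ge14$, there is a market (15) with identical firms whose best reply is not pseudocontractive in that norm.*

*Proof* We have $m_i=d_i+s_i(X-d_i)$ with $s_i\in[0,\frac12]$. Since $\langle m,d\rangle$ is affine in $(s_i)$, it suffices to consider $s_i\in\{0,\frac12\}$. Suppose that $p$ of the $s_i$ equal $\frac12$ and $q=n-p$ equal $0$. Let $A$ and $B$ be the sums of the $d_i$ over these two groups. For $p,q\ge1$,

$$\langle m,d\rangle=\frac12\sum_{s_i=1/2}d_i^2+\sum_{s_i=0}d_i^2+\frac12A(A+B)\ge\frac{p+1}{2p}A^2+\frac12AB+\frac{B^2}q .$$

Equality holds only if $d$ is constant on each group. So the form $\langle m,d\rangle$ is positive definite when $pq<8(p+1)$. For $n\le13$ this holds, since $pq-8p\le p(5-p)\le6$. The cases $p=0$ and $q=0$ are immediate. Thus $I-R$ is strongly monotone and Lipschitz continuous, hence inverse strongly monotone, and Lemma 2.1 applies.

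For $n\ge14$, take $R_i(y)=P_{[0,2]}(1-y/2)$. Let $x_1=x_2=x_3=0.8$, and let the other outputs be small and positive. Near this point, the first three replies have slope $-\frac12$ and the others vanish. In the direction $d$ with three entries $4$, eleven entries $-3$ and all other entries $0$, we find

$$\langle m,d\rangle=3\cdot4\cdot(-8.5)+11\cdot9=-3 .$$

So $I-R$ is not monotone. □

Convex costs do not remove the instability caused by unequal speeds.

**Proposition 4.3** *Let $\dim H\ge2$ and $s\in(0,1]$, and let $\alpha_1,\dots,\alpha_n>0$ be not all equal. Replace each firm by $N$ firms with the same speed. For all large $N$, the conclusion of Theorem 3.5(ii) holds for some planar $s$-market. For $s=1/2$, it holds with $29$ firms and suitable speeds.*

*Proof* Take $\zeta=\mathrm i$ in Lemma 2.4. Then all $\kappa_i>0$, and the $\omega_i$ do not all have the same argument. So $\delta=\sum_i|\omega_i|-|\sum_i\omega_i|$ is positive, and (7) holds for the enlarged market once $N\delta>1$. We conclude as in Theorem 3.5(ii).

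For $s=1/2$, take $\zeta=2\mathrm i$, with $21$ firms of speed $1$ and $8$ firms of speed $K$. The former have $\omega_i=(1-2\mathrm i)/18$, and the latter have $\omega_i\to1/2$ as $K\to\infty$. In the limit, (7) becomes $|111-42\mathrm i|<72+21\sqrt5$, which is true. Hence (7) holds for large $K$. □

## 5 Numerical example

The following example can be checked in exact arithmetic.

*Example 5.1* Let $H=\mathbb C$, $n=6$ and $R_i(y)=-S_iy$, where

$$S_1=\frac{9+3\mathrm i}{10},\qquad S_2=\dots=S_6=\frac{9-6\mathrm i}{13}.$$

Each $S_i$ satisfies $\operatorname{Re}S_i=|S_i|^2$, so this is a market. Take $\alpha=\lambda(25,1,1,1,1,1)$. On the invariant subspace $x_2=\dots=x_6$, the matrix $\lambda^{-1}\Lambda M_S$ acts as

$$\begin{pmatrix}25&125S_1\\ S_2&1+4S_2\end{pmatrix},$$

with trace $\tau=(374-24\mathrm i)/13$ and determinant $\delta=-25(1+21\mathrm i)/26$. Its eigenvalues $\nu_1,\nu_2$ satisfy the identity

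$$\operatorname{Re}\nu_1\,\operatorname{Re}\nu_2\,\bigl|\nu_1+\overline{\nu_2}\bigr|^2=(\operatorname{Re}\tau)^2\operatorname{Re}\delta+\operatorname{Re}\tau\,\operatorname{Im}\tau\,\operatorname{Im}\delta-(\operatorname{Im}\delta)^2 .$$

The right side equals $-88625/676$. So one eigenvalue has negative real part; it is approximately $-0.0055-0.702\,\mathrm i$. Hence $T_\alpha$ has an eigenvalue of modulus greater than one for every $\lambda>0$.

In the same market, Algorithm 1 converges for every common parameter below $1/3$, by Theorem 4.1. If any one firm leaves, it converges for all parameters with sum at most one, by Corollary 3.4.

## 6 Conclusion

In a suitable inner product, the best reply of every market satisfying (1) is a strict pseudocontraction. With at least two goods and individual relaxations, this holds uniformly over all markets exactly when $(\sum_i\alpha_i)^2>(n-4)\sum_i\alpha_i^2$. The reverse strict inequality produces divergence in a linear two-good market, however slowly the firms adjust. The largest number of firms for which every choice of speeds is safe is therefore five.

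Two questions remain open. For unequal parameters with $a_1\ge1$, we have characterized nonexpansiveness but not convergence of Algorithm 1. For $s<1$, we have not determined the largest safe number of firms; for $s=1/2$, our results place it between $5$ and $28$.
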